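# Strongly Efficient Strategies Can Be Uncomputable in Finite Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Wachs, Schochetman, and Smith proved that a uniformly ergodic nonhomogeneous Markov decision process (MDP) has strongly efficient strategies, and that these are average optimal. They conjectured that randomized policies would lead to a forward algorithm for finding one. We show that their existence theorem cannot be improved in this way. We construct a finite homogeneous MDP with two decisions per state, costs in $\{-1,0,1\}$, and rational transition probabilities arbitrarily close to uniform, on which no algorithm converges to a strongly efficient strategy, deterministic or randomized. An algorithm that tosses coins succeeds with probability zero. The same transition law works whenever a move from $i$ to $k$ costs $g(k)-g(i)$, for any real vector $g$ outside two hyperplanes. The lower bound is exact. For problems with computable rational data, two successive limits always suffice, and each strongly efficient strategy of our example computes one for every such problem. Among uniformly ergodic nonhomogeneous problems with computable rational data, the obstruction occurs with three states but not with two.

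*Key words:* infinite horizon optimization; strong efficiency; forward algorithm; value iteration; computability

*MSC subject classification:* Primary: 90C40; secondary: 90C39, 03D80

## 1. Introduction

Average cost ignores any finite initial segment of a strategy, so it is natural to refine it by a finite horizon requirement. Wachs, Schochetman, and Smith [19] proposed *strong efficiency*. A strategy is strongly efficient if it is a limit, along some sequence of horizons, of strategies that are optimal among all those whose terminal distributions lie within a fixed distance of their own. They proved that such strategies exist, and that they are average optimal when the coefficients of ergodicity are bounded away from one.

Their existence proof uses compactness. In [19, §5] they conjectured that randomization would make it constructive. Randomized policies would provide exact reachability, the sets of finite horizon solutions would then converge, and a forward algorithm would discover a strongly efficient strategy.

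We show that no such algorithm exists, even for one fixed homogeneous problem with finitely many rational data. The algorithm may be designed for that problem, choose its own horizons, and revise its decisions forever. The conclusion persists when randomization does provide exact reachability. We also identify exactly the information needed to compute a strongly efficient strategy of this problem. It is strictly more than a solution of the halting problem.

Limits of finite horizon optimal strategies, studied as an optimality criterion by Hopp, Bean, and Smith [9], are strongly efficient, so the result applies to them too. Examples going back to Brown [4] and Bather [3] show that optimal first decisions need not converge, or even become periodic, as the horizon grows (see Federgruen and Schweitzer [7]). Such oscillation does not prevent an algorithm from following a convergent subsequence. Cheevaprawatdomrong et al. [6] study nonhomogeneous problems in which no finite forecast determines an optimal first policy. The obstacle there is missing data, whereas here all data are known. Balaji et al. [2] prove that finding an optimal first decision is EXPTIME-complete when the horizon is given in binary, and Varonka and Watanabe [18] obtain decidability results for orbits of value iteration. To our knowledge, no published example excludes the computability of *every* limit of finite horizon optima in a finite rational MDP.

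Several of our tools are known. Piecewise linear maps can simulate machines (Koiran et al. [12], Siegelmann and Sontag [15]). Signed linear recurrences can be embedded in Markov chains (Akshay et al. [1]), and programs with maxima and subtraction in value iteration [2]. There are effectively closed subshifts without computable points (Cenzer et al. [5], Miller [13]), and Turing machines whose immortal configurations are all uncomputable (Jeandel [10]). Complicated limit sets also arise from cellular automata that organize a computation out of random initial data (Hellouin de Menibus and Sablik [8]).

The main difficulty here is that strong efficiency tolerates wrong decisions near the horizon. Backward induction meets these first, and they can destroy a simulated computation. We therefore build a system that recovers from finitely many errors and from any real starting vector outside two hyperplanes. A clock restarts the computation at increasingly long intervals. Since value iteration is continuous, some restarts may be partial and may themselves corrupt the computation. We run several copies, and use a bound on zeros of linear recurrences to show that eventually one copy is always intact.

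Section 2 fixes the problem and the notions of computation. Section 3 constructs the deterministic system. In §4 we transfer it to MDPs and prove the matching upper bound, and §5 discusses the scope of the results. Appendix A contains the machine construction. Appendix B treats nonhomogeneous problems with two and three states.

## 2. The problem

The states are $I=\{1,\dots,m\}$, and the initial distribution is $\sigma_0$. In period $j\ge1$, decision $d\in D_j(i)$ moves the system from $i$ to $k$ with probability $p_j(i,k:d)$, at cost $q_j(i,k:d)$. The nonempty sets $D_j(i)$ lie in a fixed finite set of integers, and the costs are uniformly bounded. The problem is *homogeneous* if the data do not depend on $j$. It is *uniformly ergodic* if there is $\alpha<1$ such that the transition matrix $P$ of every decision rule satisfies
$$\psi(P)\equiv\tfrac12\max_{i,i'}\sum_k|P_{ik}-P_{i'k}|\le\alpha .$$

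A *strategy* $x$ specifies the probability $x_j(d\mid i)$ of decision $d$ in state $i$ and period $j$. Throughout, $X$ is either the class of deterministic strategies or the class of all randomized strategies, with the product topology. Results hold for both classes unless one is named.

Write $\sigma_N(x)$ for the distribution at the end of period $N$, and $C(x:1,N)$ for the expected cost through that period. Following [19], let
$$X_N^e(\epsilon)=\{x\in X: C(x:1,N)\le C(y:1,N)\text{ for all }y\in X\text{ with }\|\sigma_N(y)-\sigma_N(x)\|_\infty<\epsilon\},$$
$$X^{se}=\bigcup_{\epsilon>0}\limsup_N X_N^e(\epsilon).$$
Here $\limsup$ collects the limits of selections along subsequences of horizons, and $\liminf$ collects the limits along the full sequence. The members of $X^{se}$ are *strongly efficient*.

Let $\bar x^N$ be the deterministic $N$-horizon optimal strategy obtained by backward induction, taking the least decision in case of ties and in all periods after $N$. It belongs to $X_N^e(\epsilon)$ for every $\epsilon$. Hence every cluster point of $(\bar x^N)$ is strongly efficient.

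We next describe what an algorithm may do (see Soare [17] for background). A problem is *computable* if its transition probabilities and costs are rational and a program, given $j$, returns the data of period $j$ exactly. Every homogeneous problem with rational data is computable.

**Definition 2.1 (Approximation Algorithm).** An *approximation algorithm* runs forever and may toss one fair coin per step. After each step it holds a finite table of rational guesses for the numbers $x_j(d\mid i)$, with missing entries counted as zero. It *converges to $x$* if every entry converges to the corresponding entry of $x$.

No stopping rule or rate of convergence is required. On a computable problem, a forward algorithm that announces $x_1,x_2,\dots$ in turn is a special case.

Let $H$ be the halting set, and let $\Phi_0^H,\Phi_1^H,\dots$ list the programs that may consult $H$.

**Definition 2.2 (Diagonal Sequence).** A binary sequence $\zeta=(\zeta_e)_{e\ge0}$ is *diagonal* if $\zeta_e\ne\Phi_e^H(e)$ whenever $\Phi_e^H(e)$ halts. A strategy $x$ *computes* $\zeta$ if some program, given $e$, returns $\zeta_e$ after consulting finitely many entries of $x$, all of which equal $0$ or $1$.

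By definition, $H$ computes no diagonal sequence. Oracles that compute one are said to have *PA degree relative to $H$*. The next lemma consists of standard arguments about these degrees (compare Jockusch and Soare [11]).

**Lemma 2.1.**

(a) *There is a computable sequence $\zeta^0,\zeta^1,\dots$ of binary sequences, with $\zeta_e^r=0$ for $e\ge r$, all of whose cluster points are diagonal.*

(b) *An approximation algorithm has probability zero of converging to a strategy that computes a diagonal sequence.*

*Proof.* (a) Let $H_r$ be the part of $H$ enumerated in $r$ steps. For $e<r$, put $\zeta_e^r=1$ if $\Phi_e^{H_r}(e)$ halts within $r$ steps with output $0$, and put $\zeta^r_e=0$ otherwise. If $\Phi_e^H(e)$ halts, this simulation is correct for all large $r$, and then $\zeta_e^r\ne\Phi_e^H(e)$.

(b) Fix one of the countably many programs in Definition 2.2. Run it on input $e$ for $n$ steps, answering its questions by rounding the algorithm's $n$th table. Let $y_e^n$ be its output, or $0$ if it gives no binary output. If the tables converge to $x$ and the program computes $\zeta$ from $x$, then $y^n\to\zeta$. It therefore suffices to show that $y^n$ converges to a diagonal sequence with probability zero.

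Suppose otherwise. By the Lebesgue density theorem, we can fix finitely many initial tosses so that this probability exceeds $9/10$. The rational numbers $a_e^n=\Pr(y_e^n=1)$ are computable, and $\limsup_n a_e^n-\liminf_n a_e^n\le1/10$. Using $H$, find $n$ such that $|a_e^{n'}-a_e^n|\le1/5$ for all $n'\ge n$. Output $1$ if $a_e^n>1/2$, and $0$ otherwise. If $\Phi_e^H(e)=0$, then $a_e^n\ge7/10$. If $\Phi_e^H(e)=1$, then $a_e^n\le3/10$. Thus $H$ computes a diagonal sequence, a contradiction. □

## 3. A deterministic system that recovers from errors

A *min-linear system* has finitely many real registers. For each period $j$, register $i$, and decision $d\in\{0,1\}$, it has a rational linear form $\lambda_j(i,d)$ in the registers. The coefficients are uniformly bounded. The system is *homogeneous* if the forms do not depend on $j$.

Fix a starting vector $z_0$. Treating the registers as states, a strategy $x$ and a horizon $N$ determine the *run*
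$$z_{n+1}(i)=\sum_{d}x_{N-n}(d\mid i)\,\lambda_{N-n}(i,d)z_n,\qquad 0\le n<N. \tag{1}$$
As in backward induction, the time $n$ counts backward from the horizon.

**Definition 3.1 (Greedy Strategies).** A strategy $x$ is *$(N,l)$-greedy* if, for $l\le n<N$ and every $i$, the distribution $x_{N-n}(\cdot\mid i)$ is supported on the decisions that minimize $\lambda_{N-n}(i,d)z_n$.

Thus the first $l$ steps of the run may contain arbitrary errors. We need three lemmas.

**Lemma 3.1.** *Partition a half-line of integers into consecutive finite intervals whose lengths tend to infinity. Call the distance from an integer to the left end of its interval its depth. If $t_h\to\infty$, there are $j_0\ge0$ and a subsequence along which the depth of $t_h-j_0$ tends to infinity.*

*Proof.* If the depths of the $t_h$ are unbounded, take $j_0=0$. Otherwise they equal a constant $\delta$ along a subsequence, and $t_h-\delta-1$ is the right end of the preceding interval. □

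Let $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$, applied to vectors coordinatewise. A *backward limit* of a sequence $(o_t)$ over a finite alphabet is a sequence $y_j=\lim_h o_{t_h-j}$, $j\ge0$, where $t_h\to\infty$.

**Lemma 3.2.** *There are a map $S(\xi)=\operatorname{sat}(W\xi+w)$, with $W$ and $w$ rational, and a pair $o=(o^1,o^2)$ of rational affine functions, such that $o_t\equiv o(S^{3t}(0))\in\{0,1\}^2$ for all $t$, and:*

(a) *every backward limit of $(o_t)$ computes a diagonal sequence;*

(b) *for all large $t$, the first bits of $o_t,\dots,o_{t+3}$ are not all equal.*

The proof is in Appendix A. The lemma concerns only the exact orbit of $0$, so we need a clock that returns the system to that orbit.

Let $\omega=(3+4\mathrm i)/5$. It has modulus one. It is not a root of unity, since its minimal polynomial $5t^2-6t+5$ shows that it is not an algebraic integer. Put
$$F(n)=(\operatorname{Re}\omega^n,\ \operatorname{Im}\omega^n,\ n\operatorname{Re}\omega^n,\ n\operatorname{Im}\omega^n)\in\mathbb Q^4 .$$

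We use the following theorem of Schmidt [14]. Let $\alpha_1,\dots,\alpha_s$ be nonzero complex numbers such that no $\alpha_a/\alpha_b$, $a\ne b$, is a root of unity. Let $P_1,\dots,P_s$ be nonzero polynomials. Then the number of integers $n$ with $\sum_aP_a(n)\alpha_a^n=0$ is bounded by a function of $\sum_a(1+\deg P_a)$ alone. Applied to $1,\omega,\bar\omega$, this gives an integer $L$ such that
$$\text{no affine hyperplane of }\mathbb R^4\text{ contains }F(n)\text{ for more than }L\text{ values of }n. \tag{2}$$

Let $\Lambda=1000$. Given complex numbers $U_0\neq0$ and $V_0$, define
$$f_n=\operatorname{Re}\big((V_0+nU_0)\omega^n\big),\qquad \mu_n=\min_{0\le k<n}f_k,\qquad \Delta_n=\Lambda^n(\mu_n-f_n).$$
Call $n\ge1$ a *record* if $\Delta_n>0$.

**Lemma 3.3.** *We have $\mu_n\to-\infty$, and the records $n_1<n_2<\cdots$ satisfy*
$$n_{k+1}-n_k\to\infty\qquad\text{and}\qquad\max\{\Delta_{n_{k-L+1}},\dots,\Delta_{n_k}\}\to\infty .$$

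*Proof.* The points $\omega^n$ visit each open arc of the unit circle with bounded gaps. Since $f_n=n\operatorname{Re}(U_0\omega^n)+O(1)$, it follows that $\mu_n/n\to-|U_0|$. In particular, there are infinitely many records.

We have $f_{n_k}=\mu_{n_k+1}=\mu_{n_{k+1}}$. The second equality gives $n_{k+1}/n_k\to1$. The first gives $U_0\omega^{n_k}\to-|U_0|$, and hence $\omega^{n_{k+1}-n_k}\to1$. As $\omega$ is not a root of unity, the gaps tend to infinity.

By (2), the $L$ vectors $F(n_{s-1})-F(n_s)$, $k-L<s\le k$, span $\mathbb R^4$. Take four independent ones as the rows of a matrix $G$, and write $n=n_k$. The matrix $5^nG$ is integral, so $|\det G|\ge625^{-n}$. The entries of $G$ have modulus at most $2n$. Cramer's rule therefore gives
$$\|u\|_\infty\le192\,n^3\,625^n\,\|Gu\|_\infty,\qquad \forall\,u\in\mathbb R^4 .$$

Take $u=(\operatorname{Re}V_0,-\operatorname{Im}V_0,\operatorname{Re}U_0,-\operatorname{Im}U_0)\ne0$, so that $f_t=F(t)\cdot u$. Each coordinate of $Gu$ has the form $f_{n_{s-1}}-f_{n_s}=\Lambda^{-n_s}\Delta_{n_s}$. Consequently,
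$$\max_{k-L<s\le k}\Delta_{n_s}\ \ge\ \frac{\|u\|_\infty\,1000^{\,n_{k-L}}}{192\,n_k^3\,625^{\,n_k}} .$$
This tends to infinity because $n_{k-L}/n_k\to1$. □

We can now prove the main result of this section.

**Theorem 3.1 (Uncomputability of Greedy Limits).** *There is a homogeneous min-linear system with the following properties, for every $l\ge0$ and every real starting vector with $z_0(1)\ne0$ and $z_0(2)\ne0$.*

(a) *If $x^h$ is $(N_h,l)$-greedy, $N_h\to\infty$, and $x^h\to x$, then $x$ computes a diagonal sequence.*

(b) *If $x^N$ is $(N,l)$-greedy for every large $N$, then $(x^N)$ does not converge.*

*Proof.* We write $y'=\min\{A,B\}$ for a register whose forms under decisions $0$ and $1$ are $A$ and $B$. We write $y'=A$ if both forms equal $A$.

*The registers.* Take two real registers with
$$\kappa'=\kappa,\qquad \tilde\kappa'=\min\{\kappa,-\kappa\},$$
and write $c=-\tilde\kappa$. For the clock, take the real and imaginary parts of two complex numbers $U,V$, and one more real register $M$, with
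$$U'=\Lambda\omega U,\qquad V'=\Lambda\omega(V+U),\qquad M'=\min\{\Lambda M,\Lambda\operatorname{Re}V\}.$$
Register 1 is $\kappa$, and register 2 is $\operatorname{Re}U$.

For a linear form $\tau$, a *cell with input $\tau$* consists of two registers
$$y_0'=\min\{0,-\tau\},\qquad y_1'=\min\{0,c-\tau\}.$$
Its *value* is the linear form $y_1-y_0$. If $c>0$, its value after a greedy step is $c\operatorname{sat}(\tau/c)$.

Take $W,w,o$ from Lemma 3.2. Let $K$ be an integer bounding all coordinates of $W\xi+w$ on the unit cube. For each $a=1,\dots,L$, form *copy $a$* from:

- a cell with value $R^a$ and input $M-\operatorname{Re}V-(a-1)c$;
- a vector of cells with value $\Xi^a$ and input $W\Xi^a+cw-KR^a\mathbf 1$;
- for $b=1,2$, an *output register* with update $\min\{0,\ c-2c\,o^b(\Xi^a/c)\}$.

Because $o^b$ is affine, $c\,o^b(\Xi^a/c)$ is a linear form in $(c,\Xi^a)$. This completes the system.

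*Recovery of the clock.* Consider the run of any $(N,l)$-greedy strategy. Decisions do not affect $\kappa$, $U$, or $V$. Hence $\operatorname{Re}V_n=\Lambda^nf_n$ for all $n$, with $U_0\ne0$. Also, $c=|z_0(1)|>0$ from time $l+1$ on. From time $l+2$ on, $r^a=R^a/c$ and all coordinates of $\xi^a=\Xi^a/c$ lie in $[0,1]$.

By (1), $\Lambda^{-l}M_l$ is a convex combination of $M_0,f_0,\dots,f_{l-1}$. For $n>l$,
$$\Lambda^{-n}M_n=\min\{\Lambda^{-l}M_l,f_l,\dots,f_{n-1}\}.$$
This equals $\mu_n$ as soon as $\mu_n<\min\{M_0,f_0,\dots,f_{l-1}\}$. Thus there is $l'\ge l+2$, depending only on $l$ and $z_0$, such that for $l'\le n<N$,
$$r^a_{n+1}=\operatorname{sat}(\Delta_n/c-a+1),\qquad \xi^a_{n+1}=\operatorname{sat}(W\xi^a_n+w-Kr^a_n\mathbf 1). \tag{3}$$

*An intact copy.* Call $\operatorname{sat}(\Delta_n/c-a+1)$ the *signal* to copy $a$ at time $n$. By (3), signal $1$ gives $\xi^a_{n+2}=0$, and signal $0$ gives $\xi^a_{n+2}=S(\xi^a_{n+1})$. Observe that:

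- all signals are $0$ when $n$ is not a record;
- all signals are $1$ when $\Delta_n\ge Lc$;
- at any time, at most one copy receives a signal strictly between $0$ and $1$.

Let $k$ be large. By Lemma 3.3, all copies receive signal $1$ at one of the records $n_{k-L+1},\dots,n_k$. At most $L-1$ further records occur before $n_{k+1}$. Hence some copy $a(k)$ receives only signals $0$ and $1$ from that record through time $n_{k+1}-1$. Let $s(k)\le n_k$ be the last time in this range at which it receives signal $1$. Then
$$\xi_n^{a(k)}=S^{\,n-s(k)-2}(0),\qquad n\in J_k\equiv\{n_k+2,\dots,n_{k+1}+1\},\quad n\le N. \tag{4}$$
The numbers $a(k)$ and $s(k)$, and the threshold on $k$, do not depend on $N$ or on the strategy. The intervals $J_k$ partition a half-line, and their lengths tend to infinity.

Suppose that $n<N$ and that the exponent in (4) is $3t$. The second form of each output register of copy $a(k)$ then equals $c$ or $-c$, according as the corresponding bit of $o_t$ is $0$ or $1$. The minimizing decision is unique, so
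$$\text{in period }N-n,\text{ the two output decisions of copy }a(k)\text{ equal }o_t\text{ with probability one.} \tag{5}$$

*Proof of (a).* Apply Lemma 3.1 to $N_h-1$. Along a subsequence, there is $j_0\ge1$ such that $N_h-j_0$ lies in an interval $J_{k_h}$, at a depth tending to infinity. Pass to a further subsequence on which $a(k_h)$ is a constant $a$, and $N_h-j_0-s(k_h)-2$ has a constant residue modulo 3. Increase $j_0$ by this residue. The exponent in (4) at time $N_h-j_0$ is then $3t_h$, with $t_h\to\infty$.

Fix $j\ge0$. For large $h$, the time $N_h-j_0-3j$ still lies in $J_{k_h}$. By (5), the output decisions of copy $a$ under $x^h$ in period $j_0+3j$ equal $o_{t_h-j}$. The corresponding decisions of $x$ are therefore deterministic, and as $j$ varies they form a backward limit of $(o_t)$. A program containing the two integers $a$ and $j_0$ can read them, and Lemma 3.2(a) applies.

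*Proof of (b).* Choose $a$ with $a(k)=a$ for infinitely many $k$, and use (5) with $N=n+1$. By Lemma 3.2(b), the first output decision of copy $a$ in period 1 is forced to be $0$ for infinitely many horizons, and to be $1$ for infinitely many others. □

## 4. Application to MDPs

Take a min-linear system with $m-1$ registers, and let $0<\eta\le1/2$. Each register becomes a state. Add a state $m$ with $\lambda_j(m,d)=0$, and let $\sigma_0$ be uniform. For $d\in\{0,1\}$, define
$$p_j(i,k:d)=\frac1m+\beta\,\lambda_j(i,d)_k\quad(k<m),\qquad p_j(i,m:d)=\frac1m-\beta\sum_{k<m}\lambda_j(i,d)_k. \tag{6}$$
Here $\beta>0$ is rational and small enough that $|m\,p_j(i,k:d)-1|\le\eta$ throughout. Every transition matrix then has entries at least $1/(2m)$ and satisfies $\psi\le\eta$.

Given a bounded sequence $g_0,g_1,\ldots\in\mathbb R^m$, let $q_j(i,k:d)=g_j(k)-g_{j-1}(i)$. The costs telescope:
$$C(x:1,N)=\sigma_N(x)g_N-\sigma_0g_0. \tag{7}$$

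**Lemma 4.1.** *Suppose $2^{-l}<\epsilon$ and $N>l$. Every $x\in X_N^e(\epsilon)$ is $(N,l)$-greedy for the starting vector $z_0(i)=g_N(i)-g_N(m)$.*

*Proof.* Let $v_n(i)$ be the expected value of $g_N$ at the horizon when $x$ is followed from state $i$ with $n$ periods remaining. Put $z_n(i)=\beta^{-n}(v_n(i)-v_n(m))$. By (6),
$$\sum_kp_{N-n}(i,k:d)\,v_n(k)=\frac1m\sum_kv_n(k)+\beta^{n+1}\lambda_{N-n}(i,d)z_n. \tag{8}$$
Hence $(z_n)$ is the run (1).

Let $y\in X$ agree with $x$ after period $N-l$. Each of the last $l$ transition matrices contracts total variation distance by a factor of at most $1/2$. Thus $\|\sigma_N(y)-\sigma_N(x)\|_\infty\le2^{-l}<\epsilon$, and so $C(x:1,N)\le C(y:1,N)$.

By (7), $x$ is therefore optimal for the $(N-l)$-period problem with zero running costs and terminal cost $v_l$. Every state has positive probability in every period. An optimal strategy must then use only decisions that attain the minimum in backward induction. By (8), these are the decisions that minimize $\lambda_{N-n}(i,d)z_n$. □

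**Theorem 4.1 (No Convergent Algorithm).** *There is an integer $m$ with the following property. For every $0<\eta\le1/2$, there is a homogeneous rational transition law on $m$ states, with two decisions per state and $|m\,p(i,k:d)-1|\le\eta$, such that for every $g\in\mathbb R^m$ satisfying*
$$g(1)\ne g(m)\qquad\text{and}\qquad g(2)\ne g(m), \tag{9}$$
*the problem with uniform initial distribution and costs $q(i,k:d)=g(k)-g(i)$ has these properties.*

(a) *Every strongly efficient strategy computes a diagonal sequence.*

(b) *Every approximation algorithm has probability zero of converging to a strongly efficient strategy.*

(c) *$\liminf_NX_N^e(\epsilon)=\varnothing$ for every $\epsilon>0$.*

*Proof.* Apply (6) to the system of Theorem 3.1, with $g_j=g$ for all $j$. Condition (9) says that $z_0(1)$ and $z_0(2)$ are nonzero. Parts (a) and (c) follow from Lemma 4.1 and Theorem 3.1. Part (b) follows from (a) and Lemma 2.1(b). □

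For example, let $g$ be the indicator of state $m$. The costs lie in $\{-1,0,1\}$, and the $N$-horizon problem is to minimize the probability of being in state $m$ at time $N$.

By (7), the theorem also describes value iteration for this transition law with zero costs and salvage vector $g$. Whenever $g$ satisfies (9), every cluster point of the finite horizon optimal strategies computes a diagonal sequence. This covers every $g$ with distinct coordinates. Some condition on $g$ is necessary, since a constant $g$ makes all strategies strongly efficient.

The conjecture in [19] relies on exact reachability. Granting it does not change the outcome.

**Corollary 4.1.** *To any problem in Theorem 4.1 one can add $m$ decisions per state, preserving homogeneity and $\psi\le1/2$, so that a randomized rule leads in one step from any feasible distribution to any feasible distribution of the next period. Conclusions (a)–(c) still hold for the randomized class. The data are rational if $g$ is.*

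*Proof.* For each $k\in I$, add a decision $d_k$ that moves to $k$ with probability $1/2$ and to a uniformly chosen state otherwise. Its cost is the former transition cost plus an integer $B>\max g-\min g$. Every feasible distribution $\tau$ has all entries at least $1/(2m)$. It is reached from any distribution by choosing $d_k$ with probability $2\tau(k)-1/m$.

In the randomized class, each $x\in X_N^e(\epsilon)$ is $N$-horizon optimal. Indeed, suppose $y$ costs less. Mix the joint probabilities of state and decision under $x$ and $y$ with weights $1-t$ and $t$, where $0<t<\min\{1,\epsilon\}$. The mixture satisfies the linear flow equations, so conditioning on the state gives a strategy that realizes it. That strategy costs less than $x$, and its terminal distribution is within $t$ of $\sigma_N(x)$, a contradiction.

Now remove the telescoping part of the costs, leaving the charges $B$ and the terminal cost $g$. All optimal values in backward induction lie between $\min g$ and $\max g$, so a new decision never attains the minimum. Since all states have positive probability, an optimal strategy uses no new decision through period $N$. Its first $N$ rules are thus optimal for the original problem, and Theorem 4.1 applies. □

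We next show that the lower bound cannot be raised.

**Theorem 4.2 (Matching Upper Bound).** *Consider any computable problem.*

(a) *Every diagonal sequence computes a deterministic strongly efficient strategy.*

(b) *There is a computable array of strategies $y^{r,s}$ such that $\lim_r\lim_sy^{r,s}$ exists and is strongly efficient.*

*Proof.* Encode decision rules by binary words of a fixed length. Then $(\bar x^N)$ is a computable sequence of binary sequences, and it suffices to find a cluster point.

(a) Call a word *good* if it begins infinitely many $\bar x^N$. Given a word $u$, consider the program that uses $H$ to search for a bit $b$ and an integer $n$ such that no $\bar x^N$ with $N\ge n$ begins with $ub$, and then outputs $b$. Its index $e(u)$ is computable from $u$.

Let $\zeta$ be diagonal and $u$ good. If the program halts with output $b$, then $u$ followed by $1-b$ is good, and $\zeta_{e(u)}=1-b$. If it does not halt, both extensions are good. In either case $u\zeta_{e(u)}$ is good. Starting from the empty word, we obtain a cluster point one bit at a time.

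(b) For $s\ge r$, let $y^{r,s}$ be the lexicographically least of $\bar x^r,\dots,\bar x^s$. It is computable because these strategies agree after period $s$. As $s\to\infty$, it decreases to the least point of the closure of $\{\bar x^N:N\ge r\}$. As $r\to\infty$, these points increase to a point lying in all the closures, which is a cluster point. □

**Corollary 4.2.** *Take $g$ rational in Theorem 4.1. An oracle computes a deterministic strongly efficient strategy of that problem if and only if it has PA degree relative to $H$. Moreover, every strongly efficient strategy of that problem computes one for every computable problem.*

*Proof.* Combine Theorems 4.1(a) and 4.2(a). □

## 5. Discussion

The program proposed in [19, §5] has three steps. The first, exact reachability, already fails in the equipment replacement example of that paper. There a randomized rule changes the probability $p$ of a working machine to $1/3+\lambda p$, with $1/6\le\lambda\le1/3$. From the feasible value $5/12$, one can never join the feasible trajectory $p\equiv1/2$.

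Corollary 4.1 shows that the later steps fail even when the first holds. The sets $X_N^e(\epsilon)$ need not converge, and there may be no way to approximate any strongly efficient strategy.

The obstruction concerns strong efficiency only. By (7), every strategy in Theorem 4.1 is average optimal, and is efficient in the sense of Schochetman and Smith [16]. The example depends on these ties, and we make no claim about cost perturbations that are not of the form $g(k)-g(i)$. It shows that breaking ties through finite horizon optimality can discard every computable solution of an otherwise trivial problem.

Our homogeneous example has a very large number of states, which we have not tried to reduce. Appendix B shows that three is the least possible number for uniformly ergodic computable problems when the data may vary with time. We do not know the least number in the homogeneous case.

## Appendix A. Stack machines and saturated linear maps

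We prove Lemma 3.2. A *stack machine* has a finite control and finitely many stacks over a finite alphabet, all initially empty. In one step it reads its control state and the tops of its stacks, detecting those that are empty. It then changes state and pushes or pops at most one symbol on each stack. Two stacks suffice to simulate a Turing machine. Each control state displays a letter of $\{0,1\}^2$, and $o_t$ denotes the letter displayed after $t$ steps.

The first lemma uses the familiar Toeplitz coding, which repeats each bit along an arithmetic progression.

**Lemma A.1.** *Some stack machine displays a sequence $(o_t)$ with properties (a) and (b) of Lemma 3.2.*

*Proof.* Let $\nu(n)$ be the exponent of 2 in $n$, and take $\zeta^r$ from Lemma 2.1(a). Let $Y_r$ be the word of length $2^r-1$ whose $n$th letter is
$$\big(\nu(n)\bmod2,\ \zeta^r_{\nu(n)}\big). \tag{10}$$
It is a palindrome, because $\nu(2^r-n)=\nu(n)$. The word $Y_0$ is empty.

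The machine runs two processes simultaneously and has two pairs of buffer stacks. One pair is active and holds $Y_r$. The first process moves this word from one active stack to the other, displaying one letter per step. On finding the source empty, it spends one step displaying $*=(0,0)$ and reverses direction.

The second process empties the inactive pair, computes $Y_{r+1}$ on private stacks, loads it into that pair, and raises a flag. At its next $*$ step, the first process switches pairs and lowers the flag. The second process then starts on the next word. Thus
$$o_1o_2\cdots=(Y_0*)^{k_0}(Y_1*)^{k_1}(Y_2*)^{k_2}\cdots,\qquad 1\le k_r<\infty .$$

Call $(Y_r*)^{k_r}$ *stage $r$*. Its $n$th letter is (10) whenever $2^r\nmid n$. For $r\ge2$, the length of the stage is a multiple of 4, and the first bit is $0$ at odd positions and $1$ at positions congruent to 2 modulo 4. This proves (b).

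Let $y_j=\lim_ho_{t_h-j}$ be a backward limit. By Lemma 3.1, after dropping finitely many letters of $y$ and passing to a subsequence, we may assume that $t_h$ occupies position $p_h$ of stage $r_h$, with $p_h,r_h\to\infty$. We may also assume that $\zeta^{r_h}$ converges to a diagonal sequence $\zeta$, and that $p_h$ is eventually constant modulo each power of 2.

Then $\nu_j=\lim_h\nu(p_h-j)$ exists in $\{0,1,\dots,\infty\}$. Whenever it is finite, $y_j=(\nu_j\bmod2,\zeta_{\nu_j})$. The set $Q_e=\{j\ge0:\nu_j\ge e\}$ is a residue class modulo $2^e$.

We compute $Q_e$ and $\zeta_e$ from $y$ inductively, starting with $Q_0=\{0,1,\dots\}$. Given $Q_e$, search it for a $j$ such that the first bit of $y_j$ differs from $e\bmod2$. The search succeeds because some $j$ has $\nu_j=e+1$. Any $j$ it finds has $\nu_j>e$. Hence $Q_{e+1}$ is the class of $j$ modulo $2^{e+1}$. Moreover, $\nu_{j+2^e}=e$, so $\zeta_e$ is the second bit of $y_{j+2^e}$. This proves (a). □

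The next lemma is a form of the simulation of Siegelmann and Sontag [15]. We include the proof because we need its exact timing.

**Lemma A.2.** *For every stack machine, there are a rational map $S(\xi)=\operatorname{sat}(W\xi+w)$ and a rational affine map $o$ such that $o(S^{3t}(0))=o_t$ for all $t$.*

*Proof.* Let the stack symbols be $1,\dots,B$, and put $Q=2B+2$. Encode a stack $a_1a_2\cdots$, listed from the top, by $u=\sum_k2a_kQ^{-k}\in[0,1)$. Encode a configuration by these numbers and the indicators of the noninitial control states. The initial configuration has code $0$, and the displayed letter is an affine function of the code.

If the top symbol is $a$, with $a=0$ for an empty stack, then $2a\le Qu<2a+1$. Hence $\operatorname{sat}(Qu-2b+1)$ is the indicator of $a\ge b$, for $1\le b\le B$. Let $F_1$ copy the code and append all these indicators.

A *situation* $\pi$ lists a control state and a top symbol for each stack. The number $\delta_\pi$ of items in which $\pi$ differs from the actual situation is an affine function of the output of $F_1$. In situation $\pi$, the next code is an affine function $G_\pi$ of the present one. Its coordinates have the forms $0$, $1$, $u$, $(2a+u)/Q$, or $Qu-2a$, so none exceeds $Q$.

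Let $F_2$ list the vectors $\operatorname{sat}(G_\pi-Q\delta_\pi\mathbf 1)$ for all $\pi$. The vector for the actual situation is the next code, and the others vanish. Let $F_3$ be the saturation of their sum.

Each $F_k$ is the saturation of a rational affine map, and $F_3F_2F_1$ performs one machine step. Define
$$S(\xi_1,\xi_2,\xi_3)=\big(F_3(\xi_3),F_1(\xi_1),F_2(\xi_2)\big).$$
The first block of $S^{3t}(0)$ is $(F_3F_2F_1)^t(0)$, the code after $t$ steps. □

Together, Lemmas A.1 and A.2 prove Lemma 3.2.

## Appendix B. Nonhomogeneous problems with two and three states

**Theorem B.1 (Two States).** *Every uniformly ergodic computable problem with two states has a computable deterministic strongly efficient strategy.*

*Proof.* Let $b$ bound the absolute costs, and let $\alpha<1$ bound the coefficients of ergodicity, with both numbers rational. Let $u_k^N$ be the optimal cost of periods $k+1,\dots,N$ from state 1, minus that from state 2. Each step of backward induction is an $\alpha$-contraction of this difference, and sends $0$ into $[-2b,2b]$. Hence $|u_k^N|\le2b/(1-\alpha)$, and
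$$|u_k^{N'}-u_k^N|\le\frac{2b\,\alpha^{N-k}}{1-\alpha},\qquad \forall\,N'\ge N\ge k. \tag{11}$$

Consider the $k$-period problem with terminal vector $(u,0)$. The cost of any deterministic continuation, from any state and period, is a rational affine function of $u$. Let $Z_k$ be the finite computable set of points at which two distinct such functions agree. Partition $\mathbb R$ into the points of $Z_k$ and the complementary open intervals. All comparisons between continuations are constant on each part. The part containing $u_k^N$ therefore determines the first $k$ rules of $\bar x^N$.

By (11), we can compute a closed rational interval that contains $u_k^N$ for all large $N$ and contains at most one point of $Z_k$. It meets at most three parts. We can thus compute a list $E_k$ of at most three words that includes the first $k$ rules of every cluster point of $(\bar x^N)$.

The rest is the classical argument for isolated paths. The words whose prefixes all belong to the corresponding lists form a decidable tree with at most three infinite paths. Let $x$ be a cluster point, and fix a prefix of $x$ shared by no other path. To compute $x_j$, list the extensions of this prefix in the tree, at increasing lengths of at least $j$, until all agree in position $j$. König's lemma ensures that this happens. □

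The program in this proof contains a finite prefix that depends on the problem. We do not claim that a single program serves all two-state problems.

**Theorem B.2 (Three States).** *For every $0<\eta\le1/2$, there is a computable problem with three states, two decisions per state, costs in $[-1,1]$, and $|3p_j(i,k:d)-1|\le\eta$, in which every strongly efficient strategy computes a diagonal sequence.*

*Proof.* Let $\theta_1,\theta_2,\dots$ be a computable list of the rationals in $[0,1]$, each occurring infinitely often. Apply the construction of §4 to the two-register system whose update in period $j$ is
$$z(1)'=z(1),\qquad z(2)'=\min\{z(2),\ (1-2^{-j})z(2)+2^{-j}\theta_jz(1)\}.$$
Take $g_N=(1,t_N,0)$, where $t_N=\sum_e2\zeta_e^N3^{-e-1}$ and $\zeta^N$ is as in Lemma 2.1(a).

In every run with horizon $N$, we have $z_n(1)=1$ and $z_n(2)\in[0,1]$. Period $k$ changes the second register by at most $2^{-k}$, whatever decision is made. Therefore
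$$|z_{N-j}(2)-t_N|\le2^{-j}. \tag{12}$$
The unique greedy decision in state 2 and period $j$ is $1$ if $z_{N-j}(2)>\theta_j$, and $0$ if $z_{N-j}(2)<\theta_j$.

Let $x=\lim_hx^h$, with $x^h\in X^e_{N_h}(\epsilon)$ and $N_h\to\infty$. Along a subsequence, $\zeta^{N_h}$ converges to a diagonal sequence $\zeta$, and $t_{N_h}\to t=\sum_e2\zeta_e3^{-e-1}$. Suppose $\zeta_0,\dots,\zeta_{e-1}$ have been computed, and put
$$\theta=\sum_{s<e}2\zeta_s3^{-s-1}+\tfrac12\,3^{-e}.$$
If $\zeta_e=1$, then $t\ge\theta+3^{-e}/6$. If $\zeta_e=0$, then $t\le\theta-3^{-e}/6$.

Find $j$ with $\theta_j=\theta$ and $2^{-j}<3^{-e}/6$. By (12) and Lemma 4.1, for all large $h$ the strategy $x^h$ chooses decision $\zeta_e$ in state 2 and period $j$ with probability one. So does $x$. Hence $x$ computes $\zeta$. □
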